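\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{myeg}{Example}
\newtheorem{myrek}{Remark}
\newtheorem{mycom}{Complexity Analysis}

\title{State Attacks in Discrete Event Systems: Counterexamples and a Short Proof of a Corrected Verification Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state attack tells an intruder whether the current state of a system lies in a fixed subset. For fully observable nondeterministic finite automata and a bounded number of such attacks, Li and Hadjicostis state that attack-enforced anonymity violation holds exactly when an automaton called the final verifier is nonempty. We show that this theorem is false with the printed definitions. Necessity fails on three states. Sufficiency fails on seven states, provided that impossible attack results are not accepted as witnesses. We then keep the final verifier and correct the definition, so that decisions adapt to earlier results and every possible result is accounted for. The corrected equivalence has a short, self-contained proof for all such automata and all attack budgets, for anonymity and for opacity. It says that the intruder can keep a violation attainable forever, which is different from forcing one. For forcing we give a separate necessary and sufficient condition, together with a strategy.
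\end{abstract}

\begin{IEEEkeywords}
Discrete event system, state attacks, anonymity, opacity, games on graphs.
\end{IEEEkeywords}

\section{Introduction}

The events that a cyber-physical system reports over a network can reveal its internal state. In discrete event systems, this leakage is described through the state estimate of an intruder. Current-state anonymity requires that the estimate never be a singleton \cite{Wu}, and current-state opacity requires that it never consist of secret states only \cite{Saboori}. See \cite{Yin} for an overview of opacity and \cite{Zhang} for recent work on anonymity.

Several works let the observer act. Partovi {\it et al.} \cite{Partovi} study an intruder that chooses inputs in order to expose a secret. The work in \cite{Andre} treats timed opacity against an attacker with a limited observation budget. Bertrand and Genest \cite{Bertrand} minimize the cost of requests for the exact state in a partially observable Markov decision process. For actuator attacks, the work in \cite{Lin} distinguishes making damage reachable from keeping it reachable.

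The closest work is that of Li and Hadjicostis \cite{LH}, to whom the attack model, the attack-observer, and both verifiers used below are due. Their main result \cite[Thm.~3]{LH} asserts that a system is attack-enforced anonymity-violating if and only if its final verifier is nonempty. We know of no other proof or correction of it.

\emph{We do not prove that statement as printed, because it is false.} Its definition uses fixed sequences of attack decisions and favorable attack results, whereas the final verifier adapts its decisions and accounts for all results. Once the definition does the same, the equivalence follows from one induction and one invariant. For fully observable nondeterministic finite automata with a fixed attacked set and a bounded number of attacks, the contributions are as follows.
\begin{enumerate}
\item Example~\ref{eg:nec} refutes the necessity parts of \cite[Thms.~2 and~3]{LH}. Example~\ref{eg:suf} refutes the sufficiency part of \cite[Thm.~3]{LH} when witnesses must use possible attack results.
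\item Both equivalences are proved for the corrected notions of Definition~\ref{def:adaptive}, with the same verifiers and no further assumption on the system or the budget (Theorems~\ref{thm:v} and~\ref{thm:main}).
\item A nonempty final verifier is shown to be neither necessary nor sufficient for forcing a violation, which is the goal posed in \cite[Problem~2]{LH}. Theorem~\ref{thm:force} decides that problem and yields a strategy.
\end{enumerate}

The techniques are classical. Playing a game on state estimates goes back to Reif \cite{Reif}; see also \cite{CDHR}. Our arguments are those used for attractors and traps in games on graphs \cite{Thomas,Zielonka}, and the pruning resembles the computation of a supremal controllable sublanguage \cite{WR}. We give the arguments in full and use no result of \cite{LH}.

\section{Preliminaries}

Let $G=(X,E,\delta,X_0)$ be a nondeterministic finite automaton (NFA), where $\delta:X\times E\to 2^X$ and $\emptyset\ne X_0\subseteq X$. All events are observable. For $Q\subseteq X$, write $\delta(Q,e)=\bigcup_{x\in Q}\delta(x,e)$.

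A \emph{run} is a finite or infinite sequence $x_0e_1x_1e_2x_2\cdots$ with $x_0\in X_0$ and $x_i\in\delta(x_{i-1},e_i)$. The event strings of finite runs form the language $L(G)$. A \emph{deadlock} is a state with no outgoing transition. A run is \emph{maximal} if it is infinite or ends in a deadlock.

Throughout, we fix $G$, a set $X_A\subseteq X$ of attacked states, and an integer budget $D\ge0$.

\section{Anonymity violation with a bounded attack budget}

\subsection{Problem setup}

The intruder acts in rounds, one at the start and one after each event. In a round it takes the decision $Y$ (attack) or $N$ (no attack), using $Y$ at most $D$ times in total. An attack returns the result $1$ if the current state is in $X_A$, and $0$ otherwise.

\begin{mydef}\label{def:aobs}
(Attack-observer \cite[Def.~9]{LH}) The deterministic automaton $G_{aobs}$ consists of the states accessible from $z_0=(A,0,X_0)$ under the transitions
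\begin{align*}
(A,d,Q)&\xrightarrow{N}(S,dN,Q),\\
(A,d,Q)&\xrightarrow{Y}(AY,dY,Q)\quad\text{if } d<D,\\
(AY,dY,Q)&\xrightarrow{1}(S,d+1,Q\cap X_A),\\
(AY,dY,Q)&\xrightarrow{0}(S,d+1,Q\setminus X_A),\\
(S,d,Q),\ (S,dN,Q)&\xrightarrow{e}(A,d,\delta(Q,e)),\quad e\in E.
\end{align*}
The third component is the \emph{estimate}, and transitions to an empty estimate are omitted. States with first component $S$, $AY$, and $A$ are of type I, II, and III, respectively. A type-I state is \emph{violating} if its estimate is a singleton.
\hfill$\square$
\end{mydef}

The word \emph{successor} always refers to $G_{aobs}$. Every state of type II or III has a successor. A \emph{history} is a string generated by $G_{aobs}$. A run \emph{matches} a history if it has the same events and its states give the recorded results. By induction on length, the estimate reached by a history is the set of last states of its matching runs.

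\begin{mydef}\label{def:v}
(Verifier \cite[Defs.~14--18]{LH}) Let $V$ be the smallest set of states of $G_{aobs}$ that contains the violating states and is closed under the following rules:
\begin{itemize}
\item[] (V1) a type-I or type-III state with some successor in $V$ belongs to $V$;
\item[] (V2) a type-II state with all its successors in $V$ belongs to $V$.
\end{itemize}
The verifier $G_v$ is the accessible part of the restriction of $G_{aobs}$ to $V$. It is empty if $z_0\notin V$.
\hfill$\square$
\end{mydef}

\begin{mydef}\label{def:fv}
(Final verifier \cite[Defs.~19--21, Alg.~3]{LH}) The final verifier $G_{fv}$ is obtained from $G_v$ by applying the following rules until none applies:
\begin{itemize}
\item[] (P1) delete a type-I or type-II state if one of its successors is missing;
\item[] (P2) delete a type-III state if all its successors are missing;
\item[] (P3) delete the states no longer accessible from $z_0$.
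\hfill$\square$
\end{itemize}
\end{mydef}

\begin{myrek}
Two points connect Definition~\ref{def:fv} with the wording of \cite{LH}. First, the results tested at a type-II state are those of the unpruned verifier, which by (V2) are all possible results. This agrees with \cite[Example~11]{LH}, where $(AY,0Y,\{6,9\})$ is deleted after losing one of its two successors.

Second, \cite[Alg.~3]{LH} treats types I, II, and III in passes, applies (P3) after each type, and stops when no type-I state can be deleted. No other rule applies at that point. Indeed, none applies to a type-II or type-III state of $G_v$, by the construction of $V$. The same holds after each pass, since these states are examined after their successors, and (P3) removes no successor of a state that it keeps.
\end{myrek}

\subsection{The formulation by attack sequences}

\begin{mydef}\label{def:printed}
(Printed notions \cite[Defs.~10--13]{LH}) Let $s\in L(G)$, and let $r\in\{Y,N\}^{|s|+1}$ contain $Y$ at most $D$ times.
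\begin{enumerate}
\item The sequence $r$ is \emph{violating for $s$} if some history with events $s$ and decisions $r$ ends in a violating state, and still does so when the result of its last round, if any, is replaced by another possible result.
\item The sequence $r$ is \emph{attack-enforced for $s$} if, for every $e\in E$ with $se\in L(G)$, some extension of $r$ within the budget is violating for some extension of $se$.
\end{enumerate}
The system is \emph{violating} if some $r$ is violating for some $s$. It is \emph{attack-enforced} if every $s\in L(G)$ has an $r$ such that, for each prefix $t$ of $s$ (including $s$), the first $|t|+1$ letters of $r$ are attack-enforced for $t$.
\hfill$\square$
\end{mydef}

Theorems~2 and~3 of \cite{LH} assert that these two properties of the system are equivalent to the nonemptiness of $G_v$ and of $G_{fv}$, respectively.

The formula in \cite[Def.~10]{LH} is an implication, and could be satisfied vacuously by choosing impossible results in earlier rounds. Definition~\ref{def:printed} excludes this, in line with the explanation that follows the formula. Allowing it only adds violating sequences, so the next example applies to both readings.

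\begin{myeg}\label{eg:nec}
(Necessity fails) Let $X=X_0=\{1,2,3\}$, $E=\{a\}$, $\delta(x,a)=\{x\}$, $X_A=\{1\}$, and $D=1$. For every $k\ge0$, the history
\[N\,(aN)^k\,aY1\,aN\]
ends with estimate $\{1\}$, and its last round has no attack. Thus $N^{k+1}$ is attack-enforced for $a^k$ for all $k$, and $G$ has both properties of Definition~\ref{def:printed}.

Let $Z$ be the set of states whose estimate contains $\{2,3\}$. No state of $Z$ is violating. All successors of a type-I or type-III state of $Z$ lie in $Z$, as does the $0$-successor of a type-II state of $Z$. Hence neither (V1) nor (V2) can add a first state of $Z$ to $V$. Since $z_0\in Z$, both $G_v$ and $G_{fv}$ are empty.
\hfill$\triangle$
\end{myeg}

\begin{myeg}\label{eg:suf}
(Sufficiency fails) Let $X_0=\{1,2\}$, $X_A=\{1,3\}$, and $D=2$, with the following transitions:
\[
\begin{array}{c|ccccccc}
x&1&2&3&4&5&6&7\\\hline
\delta(x,a)&3,4&5&-&-&3,4&-&-\\
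\delta(x,b)&6&7&6&7&-&6&7
\end{array}
\]
Suppose that the intruder attacks exactly when the estimate is $\{1,2\}$ or $\{3,4\}$. Each case arises at most once on a run, and every round then ends with a singleton. The states of $G_{aobs}$ visited in this way therefore lie in $V$. While they are all present, no pruning rule applies to any of them. So $G_{fv}$ is nonempty.

Suppose now that $r_0r_1$ meets the requirement of Definition~\ref{def:printed} for $s=a$. Note that the estimate $\{6,7\}$ never changes once it is reached.
\begin{itemize}
\item Take the empty prefix and $e=b$. If $r_0=N$, the estimate becomes $\{6,7\}$. Hence $r_0=Y$.
\item Take the prefix $a$ and $e=b$. The string $ab$ requires initial state $1$, so the estimate after $a$ is $\{3,4\}$. If $r_1=N$, it becomes $\{6,7\}$. Hence $r_1=Y$.
\item Take the prefix $a$ and $e=a$. The string $aa$ requires initial state $2$ and gives the estimate $\{3,4\}$. No attack is left, and every further event gives $\{6,7\}$.
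\end{itemize}
The last case has no violating extension, so $G$ is not attack-enforced in the sense of Definition~\ref{def:printed}.
\hfill$\triangle$
\end{myeg}

\subsection{The formulation by attack strategies}

In Example~\ref{eg:nec}, the definition relies on a favorable result and the verifier does not. In Example~\ref{eg:suf}, the verifier lets a decision depend on an earlier result and the definition does not. We remove both mismatches by letting sequences branch on results.

\begin{mydef}\label{def:tree}
(Violation tree) A \emph{violation tree} of a state $z$ is a finite tree labeled with states of $G_{aobs}$, with root $z$, in which
\begin{enumerate}
\item every leaf is violating;
\item a type-II node has one child for each successor;
\item every other internal node has a single child, which is one of its successors.
\hfill$\square$
\end{enumerate}
\end{mydef}

Such a tree specifies future events and decisions, within the remaining budget, that lead to a violation whatever results are returned.

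\begin{mydef}\label{def:adaptive}
(Corrected notions) An \emph{attack strategy} $\pi$ assigns an enabled decision to each history that ends in a type-III state. A \emph{$\pi$-history} is a history in which all decisions follow $\pi$. The system is
\begin{enumerate}
\item \emph{adaptively violating} if $z_0$ has a violation tree;
\item \emph{adaptively attack-enforced} if, for some $\pi$, every $\pi$-history ends in a state that has a violation tree.
\hfill$\square$
\end{enumerate}
\end{mydef}

Thus the sequence $r$ becomes a strategy, and its violating extension becomes a tree. If $G$ has no deadlock, it suffices to require a tree just after each event, as in Definition~\ref{def:printed}. From any other $\pi$-history, finish the round according to $\pi$, append one enabled event on each branch, and attach the trees found there. With deadlocks, Definition~\ref{def:adaptive} also requires a $\pi$-history that cannot be extended to end in a violation.

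\section{Verification of adaptive violation}

\begin{thm}\label{thm:v}
(Corrected form of \cite[Thm.~2]{LH}) Let $G$ be a fully observable NFA with attacked set $X_A$ and budget $D$. A state of $G_{aobs}$ has a violation tree if and only if it belongs to $V$. In particular, $G$ is adaptively violating if and only if $G_v$ is nonempty.
\end{thm}

\noindent{\it Proof:} (If) A violating state has a one-node tree. The set of states that have a tree is closed under (V1) and (V2), since the trees of the relevant successors can be placed under a new root. Hence this set contains $V$.

(Only if) Use induction on the height of the tree. If the root is a leaf, it is violating. Otherwise its children lie in $V$ by induction, and (V1) or (V2) applies.
\hfill$\blacksquare$

\begin{myrek}
The sufficiency part of \cite[Thm.~2]{LH} is true as printed. In a violation tree of $z_0$, the siblings of a deepest leaf are also leaves. The path to that leaf therefore gives a violating sequence in the sense of Definition~\ref{def:printed}.
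\end{myrek}

\section{Verification of adaptive attack enforcement}

\begin{thm}\label{thm:main}
(Corrected form of \cite[Thm.~3]{LH}) Let $G$ be a fully observable NFA with attacked set $X_A$ and budget $D$. Then $G$ is adaptively attack-enforced if and only if $G_{fv}$ is nonempty.
\end{thm}

\noindent{\it Proof:} Call a set $U\subseteq V$ \emph{stable} if
\begin{enumerate}
\item each type-I or type-II state of $U$ has all its successors in $U$;
\item each type-III state of $U$ has a successor in $U$;
\item each state of $U$ is accessible from $z_0$ within $U$.
\end{enumerate}
These conditions say that (P1), (P2), and (P3) do not apply to $U$, so the state set $W$ of $G_{fv}$ is stable. Any stable set $U$ is contained in $G_v$, and no rule can delete a state of $U$ while all of $U$ is present. Hence $W$ is the largest stable set, whatever the order of the deletions.

(If) Suppose $W\ne\emptyset$, so that $z_0\in W$. At each type-III state of $W$, let $\pi$ choose a decision leading into $W$, and let it choose $N$ elsewhere. By condition~1, no event or result leads out of $W$. Every $\pi$-history therefore ends in $W\subseteq V$, and Theorem~\ref{thm:v} supplies a violation tree.

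(Only if) Let $\pi$ be as in Definition~\ref{def:adaptive}, and let $U$ be the set of states in which $\pi$-histories end. Theorem~\ref{thm:v} gives $U\subseteq V$. A $\pi$-history remains one when it is extended by an enabled event or result, extended by the decision of $\pi$, or cut to a prefix. These three facts give conditions~1, 2, and~3. Thus $z_0\in U\subseteq W$.
\hfill$\blacksquare$

\begin{mycom}
The attack-observer has $m=O((D+1)(|E|+1)2^{|X|})$ states and transitions. Once it is built, $V$ can be found by the usual backward propagation, with one successor counter per state \cite{DG}. This examines each transition once. The same method exhausts (P1) and (P2). One application of (P3) then finishes the pruning, because it removes no successor of a state that it keeps. The total is $O(m)$ graph operations, compared with the quadratic bound given in \cite{LH}.
\end{mycom}

\section{Synthesis of a strategy that forces a violation}

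\begin{mydef}\label{def:force}
(Forcing strategy) An attack strategy \emph{forces a violation} if, on every maximal run of $G$, the history that it produces reaches a violating state. On a finite run, the round at the last state is included.
\hfill$\square$
\end{mydef}

This formalizes \cite[Problem~2]{LH}. The final verifier does not decide it.

\begin{myeg}\label{eg:force}
Let $X=\{1,2\}$ and $X_A=\emptyset$, with any budget.

(a) Take $X_0=X$, $E=\{a,b\}$, $\delta(x,a)=\{x\}$, and $\delta(x,b)=\{1\}$. The event $b$ is always enabled and reveals the state, so every state of $G_{aobs}$ has a violation tree. By Theorem~\ref{thm:main}, $G_{fv}$ is nonempty. Yet the estimate remains $X$ along $aaa\cdots$, so no strategy forces a violation.

(b) Take $X_0=\{1\}$, $E=\{a\}$, and $\delta(x,a)=X$. Every strategy produces a violation in the initial round. After the first event the estimate is $X$ forever, so $G_{fv}$ is empty by Theorem~\ref{thm:main}.
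\hfill$\triangle$
\end{myeg}

Forcing needs no pruning stage. It is enough to treat events as (V2) treats results, and to allow for deadlocks.

\begin{mydef}\label{def:F}
(Forcing set) Start with the set $F$ of violating states. As long as possible, add one new state of any of the following kinds:
\begin{enumerate}
\item a type-I state with all its successors in $F$ and no deadlock in its estimate;
\item a type-II state with all its successors in $F$;
\item a type-III state with a successor in $F$, recording a decision that leads to such a successor.
\hfill$\square$
\end{enumerate}
\end{mydef}

\begin{thm}\label{thm:force}
(Forced violation) Let $G$ be a fully observable NFA with attacked set $X_A$ and budget $D$. Some attack strategy forces a violation if and only if $z_0\in F$. In that case, one such strategy takes the recorded decisions in $F$ and $N$ elsewhere.
\end{thm}

\noindent{\it Proof:} (If) Follow this strategy on a maximal run. At a nonviolating state of $F$, the history continues. For type I, this holds because the true state lies in the estimate and so is not a deadlock. The next state entered $F$ strictly earlier than the current one. A violating state is therefore reached in fewer than $|F|$ transitions.

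(Only if) Suppose $z_0\notin F$, and fix any strategy $\pi$. A type-III state outside $F$ has all its successors outside $F$. Any other state outside $F$ has a successor outside $F$, or is of type I with a deadlock in its estimate. So a $\pi$-history can be extended outside $F$, either until such an estimate occurs or forever.

In the first case, a matching run ends in that deadlock and is maximal. In the second case, every finite number of rounds has a matching run. Since $X$ is finite, K\H{o}nig's lemma (an infinite, finitely branching tree has an infinite path) gives one infinite run matching all rounds. In both cases, $\pi$ produces the constructed history on this run. It avoids $F$, and hence every violating state.
\hfill$\blacksquare$

\begin{myrek}
The proofs of Theorems~\ref{thm:v}--\ref{thm:force} do not use which type-I states are declared violating. They therefore hold for opacity with respect to a secret set $X_S$, on declaring a type-I state violating when its estimate is contained in $X_S$.
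\end{myrek}

\section{Conclusions}

The final-verifier criterion of \cite{LH} fails for the printed definition by attack sequences. With the definition by strategies and violation trees, it holds for every fully observable NFA and every budget. The reason is that the final verifier is the largest stable subset of $V$, and nonempty stable sets exist exactly when some strategy stays in $V$. This criterion certifies that a violation can be kept attainable. Whether a violation can be forced is decided instead by the set $F$, whose construction also provides the strategy.

\end{document}
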